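# Probabilistic Compositional Models: the polytope and the spectral gap of equivalent reduced structures

Claude

*Autonomous unpublished manuscript*

## Abstract

One system of conditional independencies can be induced by many structures of compositional models. The reduced ones among them are orderings of the same $m$ columns, and Kratochvíl's constant and box transpositions link them into a graph. This paper asks how quickly random transpositions shuffle such a structure. We show that the reduced structures of any equivalence class are the simplices of a unimodular triangulation of a convex polytope, and that the transpositions correspond to common facets. We deduce that the Laplacian of the graph, if it has more than one vertex, has spectral gap at least $2-2\cos\frac{\pi}{2m-2}$. For every $m\ge2$ the structure of a Markov chain attains this bound. Hence $O(m^4\log m)$ random steps give an almost uniform equivalent reduced structure. The number of these structures can be approximated in randomized polynomial time.

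*Keywords:* compositional model, equivalence, reduced structure, order polytope, random walk, spectral gap

## 1. Introduction

A compositional model assembles a multidimensional probability distribution from a sequence of low-dimensional ones [10]. The conditional independencies forced by this construction depend only on the sequence of the underlying sets of variables. That sequence is the *structure* of the model, and its members are *columns*. Structures forcing the same independencies are *equivalent*.

Kratochvíl [12] characterized this equivalence. The shortest structures of a class, called *reduced*, are orderings of one set of $m$ columns. Any two of them are linked by *constant* and *box transpositions*, which exchange neighbouring columns. A class may have as many as $m!$ reduced structures, too many to list. This suggests the *sampling problem*: if the two transpositions are applied at random, how soon is the result a uniformly random reduced structure of the class?

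Earlier work points in both directions. Markov equivalent acyclic directed graphs (DAGs) can be counted and sampled in polynomial time [19], but their natural random walk, which reverses one arrow at a time, can need exponential time [2]. Random adjacent transpositions do shuffle the linear extensions of a partial order quickly [11, 5, 20]. The first proof of this used the convexity of the order polytope [17]. However, equivalent structures are not in general the linear extensions of a partial order, and the analogous region is not convex (Example 2.3). For decomposable models, reduced structures are the perfect sequences of cliques, for which Hara and Takemura [8] proved a connectivity result. We know of no earlier bound on the speed of Kratochvíl's transpositions for general classes.

We show that convexity is restored by a piecewise linear change of coordinates. Every class has a convex polytope triangulated by its reduced structures (Theorem 4.4). This gives approximate counting and a log-concavity inequality. It also determines exactly the smallest spectral gap among classes with $m$ columns and more than one reduced structure (Theorem 5.3), which solves the sampling problem. All results concern reduced structures, and no restriction is placed on the class.

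## 2. Basic concepts

### 2.1. Structures

Let $N$ be a non-empty finite set of variables. A *structure* is a sequence $\mathcal P=(K_1,\dots,K_n)$ of sets with union $N$. Put $W_0=\emptyset$ and

$$W_i=K_1\cup\dots\cup K_i,\qquad R_i=K_i\setminus W_{i-1},\qquad S_i=K_i\cap W_{i-1}.$$

We add the superscript $\mathcal P$ when it is needed. A set is *non-trivial* if, for some $i$, it is contained in $K_i$ and meets $R_i$. The *formal ratio* has the sets $K_i$ in its numerator and the sets $S_i$ in its denominator, with equal sets cancelled in pairs. The structure is *reduced* if nothing cancels. The following result may serve as the definition of equivalence.

**Assertion 2.1** ([12], Theorem 5.3 and Lemma 4.22). *Two structures are equivalent iff they have the same non-trivial sets, and iff they have the same formal ratio. An equivalent reduced structure can be computed from any structure in polynomial time.*

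Fix an equivalence class and let $\mathcal E$ be the set of its reduced structures. They share the same $m$ columns and the same multiset of $S$-parts, and their $R$-parts are non-empty. A structure of the class is reduced iff its length is $m$.

### 2.2. Elementary transpositions

Let $\mathcal P(i\ i{+}1)$ arise from $\mathcal P$ by exchanging $K_i$ and $K_{i+1}$. The transposition is *constant* if $S_{i+1}\setminus R_i=S_{i+1}$, and it is a *box transposition* if $S_{i+1}\setminus R_i=S_i$. Both kinds preserve the multiset of $S$-parts [12, Lemmas 4.11 and 4.16]. They therefore define a graph $\Gamma$ on $\mathcal E$.

**Observation 2.2.** *If $\mathcal P$ and $\mathcal P(i\ i{+}1)$ both belong to $\mathcal E$, then they are adjacent in $\Gamma$.*

Indeed, only the $S$-parts in positions $i$ and $i+1$ can change. The new one in position $i$ is $S_{i+1}\setminus R_i$, and it must equal $S_i$ or $S_{i+1}$.

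**Example 2.3.** Write $ab$ for $\{a,b\}$. For the Markov chain on $a,b,c,d$, the graph $\Gamma$ is the path

$$(ab,bc,cd)\;-\;(bc,ab,cd)\;-\;(bc,cd,ab)\;-\;(cd,bc,ab).$$

Consider the vectors $(t_{ab},t_{bc},t_{cd})\in[0,1]^3$ that are non-decreasing along one of these orderings. They include $(0,1,1)$ and $(1,1,0)$, but not the midpoint of these two points.

### 2.3. Essential graph

A linear order of $N$ is *compatible* with $\mathcal P$ if it lists $R_1,R_2,\dots$ in turn. Such an order defines a DAG in which the parents of $v\in R_i$ are the elements of $K_i$ preceding $v$. A set is non-trivial iff it consists of a vertex and some of its parents. These sets characterize Markov equivalence [18]. Hence two structures are equivalent iff their DAGs are Markov equivalent, whichever compatible orders are used (cf. [12, Remark 4.6]).

The essential graph describes the DAGs of our class as follows.

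**Assertion 2.4** ([1]; see also [19, Section 2]). *There are a chordal graph $H$ on $N$ and, for each connected component $A$ of $H$, a set $pa(A)\subseteq N\setminus A$ such that:*

- *the relation "$A'$ meets $pa(A)$" between components is acyclic;*
- *the DAGs of the class are exactly those obtained by drawing all arrows from $pa(A)$ to $A$, for every $A$, and orienting $H$ acyclically so that no vertex receives arrows from two non-adjacent neighbours.*

*These data can be computed in polynomial time from any DAG of the class.*

From now on, neighbours, paths, connected sets and complete sets of variables refer to $H$.

**Lemma 2.5.** *Let $\mathcal P\in\mathcal E$.*

*(a) Each $R_i$ is complete, and so lies in one component $A_i$ of $H$.*

*(b) We have $S_i=pa(A_i)\cup Z_i$, where $Z_i$ is complete and is the set of neighbours in $W_{i-1}$ of every $v\in R_i$.*

*(c) In a compatible order, the last vertex of a chordless path is one of its ends.*

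*Proof.* Two elements of $R_i$ are joined by an arrow whose direction depends on the compatible order, so they are neighbours. For (b), put $v$ first in $R_i$. Its parent set is then $S_i$, and Assertion 2.4 applies. If (c) failed, an inner vertex would receive arrows from two non-adjacent neighbours. □

## 3. Blocks

The sets $R_i$ and $S_i$ change as we move through $\Gamma$. To compare different structures we need sets that belong to the class as a whole.

For $D\subseteq N$, let $\partial D$ be the set of vertices outside $D$ that have a neighbour in $D$. Two sets *touch* if they intersect or are joined by an edge.

**Definition 3.1.** A *full component* of a non-empty set $Z$ is a connected set $D$ with $\partial D=Z$. If $Z$ has at least two full components, then $Z$ is a *separator* and these components are *siblings* of each other. A *block* is a full component of a separator or a connected component of $H$. Blocks of the latter kind are *top blocks*.

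These objects are standard; they correspond to the "flowers" of [19]. Siblings do not touch. Two non-adjacent vertices of one top block lie in siblings, as is seen by taking an inclusion-minimal set that separates them. Since $H$ is chordal, every separator is complete [6].

**Observation 3.2.** *A connected set that touches $E$ and is not contained in $E$ meets $\partial E$.*

**Lemma 3.3.** *Let $D,E$ be blocks such that $D$ meets $\partial E$ and $E$ meets $\partial D$. Then every sibling of $D$ is contained in $E$.*

*Proof.* The complete set $\partial E$ meets $D$, so $\partial E\subseteq D\cup\partial D$. A sibling $L$ of $D$ therefore avoids $\partial E$. It touches $E$, because $\partial L=\partial D$ meets $E$. By Observation 3.2, $L\subseteq E$. □

Suppose that numbers are attached to the blocks so that siblings get different numbers. For each separator, call its full component with the least number *leading*. All other blocks, including the top ones, are *ordinary*. An ordinary block $D$ that is not a top block has a leading sibling, denoted by $L(D)$. The count of ordinary blocks does not depend on the attached numbers.

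A structure $\mathcal P\in\mathcal E$ attaches to $D$ its *entry index*

$$e(D)=\min\{i: K_i\cap D\neq\emptyset\}=\min\{i: R_i\cap D\neq\emptyset\}.$$

Siblings have different entry indices because $R_i$ is complete.

**Lemma 3.4.** *Let $\mathcal P\in\mathcal E$, and let $D_i$ be the component of $H-W_{i-1}$ containing $R_i$. The ordinary blocks with respect to $e$ are exactly $D_1,\dots,D_m$, and $e(D_i)=i$. Every block with entry index $i$ is contained in $D_i$.*

*Proof.* Clearly $e(D_i)=i$. A block with entry index $i$ is connected, avoids $W_{i-1}$ and meets $R_i$. This gives the last claim.

We show that $D_i$ is an ordinary block. Let $v$ be the first vertex of $R_i$ in a compatible order, and let $w\in\partial D_i\subseteq W_{i-1}$. Take a shortest path from $w$ to $v$ within $D_i\cup\{w\}$. Its inner vertices would come after both ends, so by Lemma 2.5(c) there are none. Hence $\partial D_i=Z_i$. If $Z_i=\emptyset$, then $D_i$ is a top block.

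Otherwise let $j<i$ be the largest index for which $R_j$ meets $Z_i$. Then $A_j=A_i$, and the complete set $Z_i$ is contained in the complete set $R_j\cup Z_j$. The inclusion is proper, since $S_i\ne K_j$ in a reduced structure. So some vertex of $W_{i-1}\setminus Z_i$ is adjacent to all of $Z_i$. It lies in a full component of $Z_i$ with entry index less than $i$. Thus $D_i$ is an ordinary block.

Conversely, let $D$ be ordinary with $e(D)=i$. To get $D=D_i$, it suffices to show $\partial D\subseteq W_{i-1}$. This is clear for a top block. Otherwise choose $a\in L(D)\cap W_{i-1}$, $b\in D\cap R_i$, and a compatible order in which $b$ is first in $R_i$. Given $w\in\partial D$, join a shortest path from $a$ to $w$ within $L(D)\cup\{w\}$ to a shortest path from $w$ to $b$ within $D\cup\{w\}$. The result is chordless, so its last vertex is $b$. Hence $w\in W_{i-1}$. □

In particular, there are always $m$ ordinary blocks, and at most $2m$ blocks in all.

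## 4. Polytope of an equivalence class

### 4.1. Construction

Think of a number $z_D$ as the time at which the block $D$ is first entered.

**Definition 4.1.** Let $O$ be the set of vectors $z$, indexed by blocks and with entries in $[0,1]$, such that $z_D\le z_E$ whenever

- $D\supseteq E$, or
- $E$ is a top block and $D$ meets $pa(E)$.

Choose one reference full component of every separator. Let $\Pi z$ list the values $z_A$ of the top blocks and the differences $z_D-z_{D'}$, where $D'$ is a reference component and $D$ is a sibling of it. The *polytope of the class* is $Q=\Pi(O)\subseteq\mathbb R^m$.

The relation defining $O$ is acyclic on distinct blocks, by Assertion 2.4. Thus $O$ is an order polytope: it has full dimension and its vertices are 0-1 vectors [17]. Consequently $Q$ is a convex lattice polytope.

For $\mathcal P\in\mathcal E$, use the blocks of Lemma 3.4 to define recursively

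$$T_i=\begin{cases} z_{D_i} & \text{if } D_i \text{ is a top block},\\ T_{e(L(D_i))}+z_{D_i}-z_{L(D_i)} & \text{otherwise.}\end{cases}$$

These are linear functions of $y=\Pi z$. The map $T^{\mathcal P}=(T_1,\dots,T_m)$ is a change of reference components followed by a triangular substitution with unit diagonal. It is therefore unimodular, that is, integral with determinant $\pm1$. Its inverse is given by

$$T^{\mathcal P}(\Pi z)=(t_1,\dots,t_m)\quad\text{if } z_D=t_{e(D)} \text{ for all blocks } D. \tag{4.1}$$

We assign to $\mathcal P$ the simplex

$$\Delta_{\mathcal P}=\{y\in\mathbb R^m: 0\le T_1(y)\le\dots\le T_m(y)\le1\},$$

which has volume $1/m!$.

**Lemma 4.2.** *Let $\mathcal P\in\mathcal E$.*

*(a) For every $z\in O$ and every block $D$, we have $T_{e(D)}(\Pi z)\le z_D$.*

*(b) For $y\in\Delta_{\mathcal P}$, the vector $z_D=T_{e(D)}(y)$ lies in $O$ and satisfies $\Pi z=y$. In particular, $\Delta_{\mathcal P}\subseteq Q$.*

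*Proof.* (a) We use induction on $i=e(D)$. Since $D\subseteq D_i$, it suffices to treat $D_i$. For a top block equality holds. Otherwise $T_{e(L(D_i))}\le z_{L(D_i)}$ by induction, and so $T_i\le z_{D_i}$.

(b) If $D\supseteq E$, then $e(D)\le e(E)$. If $E$ is a top block and $D$ meets $pa(E)$, then $e(D)<e(E)$, because $pa(E)\subseteq S_{e(E)}$. Hence $z\in O$, and $\Pi z=y$ by (4.1). □

### 4.2. Triangulation

The main step is to recover a structure from an arbitrary point of the polytope.

**Lemma 4.3.** *Every point of $Q$ lies in $\Delta_{\mathcal P}$ for some $\mathcal P\in\mathcal E$.*

*Proof.* The union of the simplices is closed and $O$ has full dimension. It is therefore enough to cover $\Pi z$ for $z\in O$ with pairwise different entries. In this proof, blocks are leading or ordinary with respect to $z$.

*Step 1: ordinary blocks that touch are nested.* Suppose that ordinary blocks $D,E$ touch and are not nested. By Observation 3.2 each meets the boundary of the other, so neither is a top block. Lemma 3.3 gives $L(D)\subseteq E$ and $L(E)\subseteq D$. Then

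$$z_E\le z_{L(D)}<z_D\le z_{L(E)}<z_E,$$

a contradiction.

Hence the ordinary blocks containing a given block or vertex $X$ form a non-empty chain. Denote the smallest by $\langle X\rangle$. Step 1 also shows that

$$\text{if } D,E \text{ are ordinary and } E \text{ meets } \partial D, \text{ then } E\supsetneq D. \tag{4.2}$$

*Step 2: times.* For an ordinary block $D$ that is not a top block, put $D^+=\langle L(D)\rangle$. This block properly contains $L(D)$, so it meets $\partial L(D)=\partial D$. By (4.2), $D^+\supsetneq D$. Define

$$\tau(A)=z_A \ \text{ for top blocks},\qquad \tau(D)=\tau(D^+)+z_D-z_{L(D)}\ \text{ otherwise}.$$

Since $z_{D^+}\le z_{L(D)}<z_D$, induction gives $0\le\tau(D)\le z_D$. We claim that

$$\tau(D)<\tau(E)\quad\text{for ordinary blocks } D\supsetneq E. \tag{4.3}$$

We may assume that $D$ is the smallest ordinary block properly containing $E$. Put $L=L(E)$, $F_0=D$ and $F_{j+1}=F_j^+$. This sequence ends with the top block containing $E$, so there is a least $k$ with $L\subseteq F_k$. If $k=0$, then $E^+=D$ and (4.3) is immediate.

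Let $k\ge1$ and put $F=F_{k-1}$. Since $F\supsetneq E$, the block $F$ meets $\partial E=\partial L$. Thus $L$ touches $F$. As $L\not\subseteq F$, it meets $\partial F$. Lemma 3.3 now gives

$$L(F)\subseteq L\subseteq F_k=\langle L(F)\rangle .$$

Therefore $E^+=F_k$ and $z_L\le z_{L(F)}$. Using $z_{F_{j+1}}\le z_{L(F_j)}$ and $z_D<z_E$, we obtain

$$\tau(D)-\tau(F_k)=\sum_{j<k}\bigl(z_{F_j}-z_{L(F_j)}\bigr)\le z_D-z_{L(F)}<z_E-z_L=\tau(E)-\tau(F_k).$$

This proves (4.3).

*Step 3: the structure.* List the ordinary blocks as $B_1,\dots,B_m$ with $\tau$ non-decreasing. Let $A_i$ be the top block containing $B_i$, and put

$$X_i=\{v\in N:\langle v\rangle=B_i\},\qquad K_i=X_i\cup\partial B_i\cup pa(A_i).$$

For $v\in\partial B_i$, the block $\langle v\rangle$ is listed before $B_i$, by (4.2) and (4.3). The same holds for $v\in pa(A_i)$, since

$$\tau(\langle v\rangle)\le z_{\langle v\rangle}<z_{A_i}\le\tau(B_i).$$

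Hence $\mathcal P=(K_1,\dots,K_m)$ is a structure with $R_i=X_i$.

Next we show that

$$e(E)=j\quad\text{for every block } E \text{ with } \langle E\rangle=B_j. \tag{4.4}$$

By (4.3), $E$ meets no $X_i$ with $i<j$. If it also avoided $X_j$, it would be covered by the maximal ordinary blocks properly contained in $B_j$. These do not touch one another, so the connected set $E$ would lie in one of them. This contradicts $\langle E\rangle=B_j$.

*Step 4: the structure belongs to $\mathcal E$.* Every ordinary block that meets $X_i\cup\partial B_i$ contains $B_i$. Suppose that $a,b\in X_i\cup\partial B_i$ are distinct and non-adjacent. They lie in two siblings, at least one of which is ordinary, say $E\ni a$. Then $b\in B_i\cup\partial B_i\subseteq E\cup\partial E$, which is impossible for a vertex of a sibling of $E$. So $X_i\cup\partial B_i$ is complete.

By (4.4), $B_i$ avoids $W_{i-1}$. Hence the neighbours of $v\in X_i$ in $W_{i-1}$ are exactly the elements of $\partial B_i$. In a DAG of $\mathcal P$, the parents of $v$ are thus $pa(A_i)$ together with its earlier neighbours, and the latter form a complete set. By Assertion 2.4, $\mathcal P$ belongs to our class. Its length is $m$, so it is reduced.

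Finally, put $z'_D=\tau(\langle D\rangle)$ for every block $D$. The definition of $\tau$ says that $\Pi z'=\Pi z$. By (4.4) and (4.1), $T^{\mathcal P}(\Pi z)=(\tau(B_1),\dots,\tau(B_m))$. Hence $\Pi z\in\Delta_{\mathcal P}$. □

By Lemmas 4.2 and 4.3, every $y\in Q$ has a coordinatewise least preimage $z^*(y)\in O$. On $\Delta_{\mathcal P}$ it is given by $z^*_D=T_{e(D)}$. Define the *time* of a column $K$ by

$$t_K(y)=\max\{z_D^*(y): D\cap K\ne\emptyset\}.$$

A block meeting $K_i$ has entry index at most $i$, and $D_i$ attains this value. Together with Lemma 4.2(a), this gives

$$T_i^{\mathcal P}(y)\le t_{K_i^{\mathcal P}}(y)\ \text{ for all } y\in Q,\quad\text{with equality on } \Delta_{\mathcal P}. \tag{4.5}$$

Evaluating on a simplex that contains $y$, we also get

$$z^*_D(y)=\min\{t_K(y): K\cap D\neq\emptyset\}. \tag{4.6}$$

**Theorem 4.4.** *For every equivalence class, the simplices $\Delta_{\mathcal P}$, $\mathcal P\in\mathcal E$, form a unimodular triangulation of the convex polytope $Q$. Two of them share a facet iff the structures differ by a constant or box transposition. In particular,*

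$$|\mathcal E|=m!\,\operatorname{vol}Q .$$

*Proof.* The union of the simplices is $Q$, by Lemmas 4.2 and 4.3. A point $y\in Q$ lies in $\Delta_{\mathcal P}$ iff the times $t_K(y)$ are non-decreasing along $\mathcal P$. One direction is (4.5), and the other follows from (4.6) and (4.1).

So $\Delta_{\mathcal P}\cap\Delta_{\mathcal P'}$ is the face of either simplex on which $t_K=t_{K'}$ for all pairs of columns ordered differently by $\mathcal P$ and $\mathcal P'$. This face is a facet iff the orderings differ by one exchange of neighbouring columns. Observation 2.2 completes the proof. □

**Example 4.5.** In Example 2.3 the blocks are $N$, the siblings $a$ and $cd$, and the siblings $d$ and $ab$. Put $r=z_N$, $p=z_a-z_{cd}$ and $q=z_d-z_{ab}$. The four maps $T^{\mathcal P}$ are, in turn,

$$(r,\,r-p,\,r+q),\quad (r,\,r+p,\,r+q),\quad (r,\,r+q,\,r+p),\quad (r,\,r-q,\,r+p).$$

The simplices fill the tetrahedron $r\ge0$, $p+q\ge0$, $r+p\le1$, $r+q\le1$, whose volume is $4/3!$.

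### 4.3. Counting

**Corollary 4.6.** *Given a structure and $\varepsilon\in(0,1)$, the number of reduced structures equivalent to it can be approximated within a factor $1\pm\varepsilon$, with probability at least $3/4$, in time polynomial in the input size and $1/\varepsilon$.*

*Proof.* The algorithm of [7] approximates, in this sense, the volume of a convex body given by a membership test, an inner ball and an outer ball. We can compute some $\mathcal P\in\mathcal E$ and the graph $H$. By Lemma 3.4 the separators are the non-empty sets $\partial D_i$, so we can list the blocks. Membership in $Q$ is then a linear program of polynomial size. In the coordinates $T^{\mathcal P}$, the polytope lies in $[-m,m]^m$ and contains the ball of radius $1/(2m+2)$ about the barycentre of $\Delta_{\mathcal P}$. □

**Remark 4.7.** Exact counting is #P-hard, because counting linear extensions is [4]. Given a non-empty poset $P$, take the columns $\{a_p:p\in P\}$ and $\{b_p:p\in P\}$, followed by $K_p=\{a_p,b_p\}\cup\{x_q:q\le p\}$ along a linear extension. The denominator set $K_p\setminus\{x_p\}$ lies in no other column, so it remains the $S$-part of $K_p$ throughout $\mathcal E$. Hence $|\mathcal E|$ is twice the number of linear extensions of $P$.

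Stanley's mixed volume argument [16] also carries over to $Q$.

**Corollary 4.8.** *Let $\emptyset\neq U\subseteq N$, and let $n_k$ be the number of $\mathcal P\in\mathcal E$ whose first $k$ columns cover $U$. Then $n_k^2\ge n_{k-1}n_{k+1}$ for $0<k<m$.*

*Proof.* Add to $O$ a coordinate $s\in[0,1]$, with $z_D\le s$ for all blocks $D$ meeting $U$. The result is again an order polytope. Its image under $(z,s)\mapsto(\Pi z,s)$ has all vertices at heights $0$ and $1$, so its slices satisfy $Q_s=(1-s)Q_0+sQ_1$.

Within $\Delta_{\mathcal P}$, the slice is given by $T_j\le s$, where $j$ is least with $U\subseteq W_j$. Therefore

$$\operatorname{vol}Q_s=\sum_{k=0}^m\binom mk\frac{n_k}{m!}\,s^k(1-s)^{m-k}.$$

The numbers $n_k/m!$ are thus the mixed volumes of $Q_0$ and $Q_1$. They form a log-concave sequence by the Alexandrov–Fenchel inequality. □

## 5. Solution of the sampling problem

For $|\mathcal E|\ge2$, the *spectral gap* $\lambda(\Gamma)$ is the second smallest eigenvalue of the Laplacian of $\Gamma$. Equivalently, it is the largest constant such that

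$$\sum_{\{\mathcal P,\mathcal P'\}\text{ edge}}\bigl(f(\mathcal P)-f(\mathcal P')\bigr)^2\ \ge\ \lambda(\Gamma)\sum_{\mathcal P}f(\mathcal P)^2$$

for all $f:\mathcal E\to\mathbb R$ with sum zero.

We shall derive this inequality from the second variation of a log-concave integral. The principle underlies the Brascamp–Lieb inequality [3], and its version for volumes was applied to graphs of polytopes in [9, 14]. Trigonometric weights similar to ours were used by Wilson [20].

**Assertion 5.1** (Prékopa [15]). *If $g$ is a log-concave function on $\mathbb R^m\times\mathbb R$, then $s\mapsto\int g(y,s)\,dy$, when finite, is log-concave.*

Let $m\ge3$ and put

$$\theta=\frac{\pi}{2m-2},\qquad \gamma=2-2\cos\theta,\qquad w_i=\cos\bigl((i-1)\theta\bigr),\qquad \varphi_i=w_{i-1}-w_i .$$

Then $w_0,\dots,w_{m-1}>0$, $w_1=1$ and $w_m=0$. Moreover,

$$-\varphi_1=\varphi_2=\gamma/2,\qquad \varphi_{i+1}-\varphi_i=\gamma w_i\quad(1\le i<m). \tag{5.1}$$

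For $\mathcal P\in\mathcal E$, set $T_0=0$ and

$$\xi_i^{\mathcal P}=w_i\,(T^{\mathcal P}_{i+1}-T^{\mathcal P}_i)\quad(0\le i<m),\qquad \ell_{\mathcal P}=\sum_{i=0}^{m-1}\xi_i^{\mathcal P}=\sum_{i=1}^m\varphi_iT_i^{\mathcal P}.$$

The cone $C_{\mathcal P}$ spanned by $\Delta_{\mathcal P}$ is the set on which all $\xi_i^{\mathcal P}$ are non-negative.

**Lemma 5.2.** *Let $\mathcal P,\mathcal P'\in\mathcal E$. Let $I$ be the set of indices $i$ for which the first $i$ columns of $\mathcal P$ and of $\mathcal P'$ form different sets. Then on $C_{\mathcal P}$,*

$$\ell_{\mathcal P}-\ell_{\mathcal P'}\ge\frac\gamma2\sum_{i\in I}\xi_i^{\mathcal P}.$$

*If $\mathcal P'=\mathcal P(i\ i{+}1)$, then $\ell_{\mathcal P}-\ell_{\mathcal P'}\ge\gamma\,\xi_i^{\mathcal P}$ on $C_{\mathcal P}$.*

*Proof.* Primes refer to $\mathcal P'$. The cone is spanned by the vertices $\rho_0,\dots,\rho_{m-1}$ of $\Delta_{\mathcal P}$, where $T_j(\rho_i)$ is $0$ for $j\le i$ and $1$ for $j>i$. At $\rho_i$ we have $\xi_i=w_i$, and the other $\xi_j$ vanish. So it suffices to estimate $a_i=\ell_{\mathcal P}(\rho_i)-\ell_{\mathcal P'}(\rho_i)$. By (4.1), $\rho_0=\Pi(1,\dots,1)$ for every structure, and hence $a_0=0$.

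Let $i\ge1$, and let $J$ be the set of positions of $K_{i+1},\dots,K_m$ in $\mathcal P'$. By (4.5), $T'_j(\rho_i)$ is at most $1$ for $j\in J$ and at most $0$ otherwise. Also $T_1'(\rho_i)\ge0$, since $D_1'$ is a top block. Put $\psi_1=0$ and $\psi_j=\varphi_j$ for $j\ge2$. By (5.1) this sequence is increasing, and

$$a_i\ \ge\ \sum_{j>i}\psi_j-\sum_{j\in J}\psi_j\ \ge\ 0 .$$

If $i\in I$, then $J\ne\{i+1,\dots,m\}$, and so $a_i\ge\psi_{i+1}-\psi_i$. This bound equals $\gamma w_i$ for $i\ge2$, and $\gamma w_1/2$ for $i=1$.

It remains to show $a_1\ge\gamma$ when $\mathcal P'=\mathcal P(1\ 2)$. At $\rho_1$ we have $z_D^*=0$ if $D$ meets $K_1$, and $z_D^*=1$ otherwise. The block $D_2'$ meets the complete set $K_1=K_2'$. Hence $K_1$ avoids all siblings of $D_2'$ and all top blocks not containing $D_2'$.

If $D_2'$ is a top block, then $T_2'-T_1'=z^*_{D_2'}-z^*_{D_1'}$. Otherwise $T_2'-T_1'=z^*_{D_2'}-z^*_{L(D_2')}$. In both cases the value at $\rho_1$ is $-1$. Therefore $\ell_{\mathcal P'}(\rho_1)\le-\varphi_2+\varphi_3+\dots+\varphi_m$, and $a_1\ge2\varphi_2=\gamma$. □

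**Theorem 5.3.** *Suppose that an equivalence class has at least two reduced structures, and let $m$ be their length. Then*

$$\lambda(\Gamma)\ \ge\ 2-2\cos\frac{\pi}{2m-2}.$$

*For every $m\ge2$, equality holds for the class of the Markov chain $(\{v_0,v_1\},\{v_1,v_2\},\dots,\{v_{m-1},v_m\})$.*

*Proof.* For $m=2$, the graph is a single edge and its gap is $2$. Let $m\ge3$, and let $f$ have sum zero. By Theorem 4.4, the cones $C_{\mathcal P}$ have disjoint interiors and their union $C$ is convex. Define

$$G(s)=\int_C\exp\Bigl(-\max_{\mathcal P\in\mathcal E}\bigl(\ell_{\mathcal P}(y)+sf(\mathcal P)\bigr)\Bigr)\,dy .$$

The integral is finite, and the maximum is jointly convex in $(y,s)$. Assertion 5.1 gives

$$G(s)\,G(-s)\le G(0)^2. \tag{5.2}$$

On $C_{\mathcal P}$, write the maximum as $\ell_{\mathcal P}+sf(\mathcal P)+h_{\mathcal P}$. With $x_+=\max(x,0)$, we have

$$0\le h_{\mathcal P}\le\sum_{\mathcal P'\ne\mathcal P}\Bigl(s\bigl(f(\mathcal P')-f(\mathcal P)\bigr)-(\ell_{\mathcal P}-\ell_{\mathcal P'})\Bigr)_+ . \tag{5.3}$$

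By Lemma 5.2, $h_{\mathcal P}=0$ when $s=0$. Use the $\xi_i^{\mathcal P}$ as coordinates on $C_{\mathcal P}$. By unimodularity, the absolute value of the Jacobian is the same for all $\mathcal P$. Thus

$$\frac{G(s)}{G(0)}=\frac1{|\mathcal E|}\sum_{\mathcal P}e^{-sf(\mathcal P)}\,\mathsf E\bigl[e^{-h_{\mathcal P}}\bigr],$$

where $\xi_0,\dots,\xi_{m-1}$ are independent exponential variables with mean one.

We bound the expectation of each term in (5.3). Put $d=f(\mathcal P')-f(\mathcal P)$, and note that the exponential density is at most one.

- If $\mathcal P'$ is adjacent to $\mathcal P$, Lemma 5.2 bounds the term by $(sd-\gamma\xi_i)_+$ for some $i$. Its expectation is at most $(sd)_+^2/(2\gamma)$.
- Otherwise $|I|\ge2$, by Observation 2.2. The term is then at most $\bigl(|sd|-\frac\gamma2(\xi_i+\xi_j)\bigr)_+$ for some $i\ne j$. Its expectation is $O(|s|^3)$.

Now use $e^{-h}\ge1-h$ and expand $e^{-sf}$. The linear term vanishes, and the two ends of an edge together contribute $(sd)_+^2+(-sd)_+^2=s^2d^2$. As $s\to0$ from either side,

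$$\frac{G(s)}{G(0)}\ge1+\frac{s^2}{2|\mathcal E|}\Bigl(\sum_{\mathcal P}f(\mathcal P)^2-\frac1\gamma\sum_{\{\mathcal P,\mathcal P'\}\text{ edge}}\bigl(f(\mathcal P)-f(\mathcal P')\bigr)^2\Bigr)-O(|s|^3).$$

By (5.2), the bracket cannot be positive. Hence $\lambda(\Gamma)\ge\gamma$.

For the Markov chain, the denominator consists of $\emptyset,\{v_1\},\dots,\{v_{m-1}\}$. So $\mathcal E$ consists of the orderings in which each column after the first extends the segment already built. Encode an ordering by $x_2,\dots,x_m\in\{-1,1\}$, according to whether the $i$-th column extends the segment to the left or to the right. The transposition $(1\ 2)$ changes the sign of $x_2$. For $i\ge2$, the transposition $(i\ i{+}1)$ is available iff $x_i\ne x_{i+1}$, and it exchanges these two signs.

Take $f=\sum_{i=2}^m c_ix_i$ with $c_i=\sin\bigl((i-\tfrac32)\theta\bigr)$. Since $c_1=-c_2$ and $c_{m+1}=c_m$, the Laplacian maps $f$ to

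$$2c_2x_2+\sum_{i=2}^{m-1}(c_i-c_{i+1})(x_i-x_{i+1})=\sum_{i=2}^m(2c_i-c_{i-1}-c_{i+1})\,x_i=\gamma f .$$

Thus $\gamma$ is a positive eigenvalue, and equality holds. □

The polytope is needed only for the analysis. One step of the sampling procedure reads: choose $i\in\{1,\dots,m-1\}$ uniformly, and if $(i\ i{+}1)$ is a constant or box transposition, perform it with probability $1/2$.

**Corollary 5.4.** *Start from any reduced structure with $m\ge2$ columns, and let $\varepsilon\in(0,1)$. After at least*

$$(m-1)^3\Bigl(\tfrac12\ln m!+\ln\tfrac1\varepsilon\Bigr)$$

*steps, the distribution of the current structure is within total variation distance $\varepsilon$ of the uniform distribution on $\mathcal E$.*

*Proof.* We may assume $|\mathcal E|\ge2$. The transition matrix is the identity minus the Laplacian divided by $2(m-1)$. It is symmetric and has non-negative eigenvalues. Since $\sin x\ge 2\sqrt2\,x/\pi$ on $[0,\pi/4]$, Theorem 5.3 gives

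$$\lambda(\Gamma)\ge4\sin^2\frac{\pi}{4(m-1)}\ge\frac2{(m-1)^2}.$$

The second largest eigenvalue of the transition matrix is therefore at most $1-(m-1)^{-3}$. By the Cauchy–Schwarz inequality, the distance after $r$ steps is at most $\frac12\sqrt{|\mathcal E|}\,e^{-r/(m-1)^3}$. Finally, $|\mathcal E|\le m!$. □

**Remark 5.5.** Leake, Lindberg and Oveis Gharan [13] extended rapid mixing from linear extensions to many other families of maximal chains. Their criterion asks for second eigenvalues at most $1/2$ in the links of codimension two, and it does not cover our setting. In Example 2.3, the initial sets of one and two columns form a path with four edges, whose random walk has second eigenvalue $1/\sqrt2$.

## Conclusions

The reduced structures of an equivalence class triangulate a convex polytope, which is the projection of an order polytope on at most $2m$ elements. Constant and box transpositions are the passages between neighbouring simplices. As a result, reduced structures can be counted approximately and sampled almost uniformly in polynomial time. Among classes with $m$ columns and more than one reduced structure, none has a smaller spectral gap than the Markov chain.

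The bound on the gap is exact, but we do not claim that the resulting $O(m^4\log m)$ bound on the number of steps is optimal. For pairwise disjoint columns, order $m^3\log m$ steps are necessary, and for linear extensions this many suffice [20]. Whether they suffice for every equivalence class remains open.
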